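# Sparse spanning portfolios and forward selection: a short proof of consistency, and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arvanitis, Scaillet and Topaloglou (2024) state that forward stepwise selection consistently estimates the expected utility lost by holding only $q$ assets, with or without sparse spanning. We show that this is false when the algorithm starts from the empty set. We prove the full conclusion for the same algorithm with a suitable initial set, and also from the empty set after a one-line change to the selection rule. The proof consists of a uniform law of large numbers, Dini's theorem and a counting argument. It needs no density, no restricted strong convexity and no mixing rate. Uniformity over an unbounded range of thresholds uses an integrable envelope. The original proof uses one too, and we show that it cannot be omitted.

**Keywords and phrases:** stochastic dominance, spanning, diversification loss, greedy algorithm, consistency.

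**JEL Classification:** C13, C14, C61, G11.

## 1 Introduction

A few dozen stocks remove most of the diversifiable variance of a portfolio (Evans and Archer (1968)). Second-order stochastic dominance (SSD) spanning, introduced by Arvanitis et al. (2019), lets us ask whether a small set of assets is also enough for every risk averter. Arvanitis, Scaillet and Topaloglou (2024), henceforth AST, estimate the loss from holding $q$ out of $p$ assets by running $q\ln T$ steps of forward selection on $T$ observations. Their main result, Theorem 2, asserts that this estimator is consistent even when spanning fails. How much machinery does that conclusion need, and for which versions of the algorithm is it true?

Our first contribution is a short proof of the conclusion, Theorem 1 below. The argument of AST, the only earlier one we know of, starts from a functional central limit theorem obtained by bracketing in Sobolev spaces. It then transfers restricted strong convexity from the population to the sample and applies the weak submodularity theory of Elenberg et al. (2018). We use none of these. Utility is bounded, so only a limited number of steps can produce a sizeable gain. If the other steps take assets in their listed order, the selected set contains a long initial segment of the list. Such a segment contains a nearly optimal sparse portfolio.

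Our second contribution is to show that some such provision is necessary. Algorithm 1 of AST leaves the initial set open, and their applications start from the empty set. **With the empty initial set and the original selection rule, their Theorem 2 is false**, so we do not prove that version. Proposition 1 gives a counterexample satisfying all their hypotheses, whether or not the final portfolio is restricted to $q$ assets. Without that restriction, our Theorem 2 shows, under an anti-concentration condition, that the estimated loss tends to zero whatever the true loss is.

The tools are classical. Theorem 1 is a sieve argument in the sense of Grenander (1981). Uniform laws were transferred from independent to absolutely regular data by Nobel and Dembo (1993) and Yu (1994). The reduction of a simplex to its vertices is standard in learning theory (Bartlett and Mendelson (2002)). Related consistency results are those of Lozano, Kulkarni and Schapire (2005) for boosting with mixing data, and Du, Guo and Wang (2022) for sparse portfolios with independent data. The recursion behind Theorem 2 is that of Jones (1992), Zhang (2003) and Clarkson (2010). DeVore and Temlyakov (2016) treat general moduli of smoothness and inexact evaluations. That forward selection can miss the best subset is also well known (Cover and Van Campenhout (1977)). Our example shows that it can keep doing so for a diverging number of steps under the hypotheses of AST.

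Sections 2 and 3 set up the model and the diversification loss. Section 4 states the positive results, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background: Returns and Stochastic Dominance

As in AST, the returns form an almost surely bounded sequence $X=(X^{(i)})_{i\ge1}$ of random variables. The closed convex hull $Z$ of the union of their supports is bounded below. Portfolio weights sum to one, so we may shift returns and thresholds to make $\inf Z=0$. Then
$$0\le X^{(i)}\le F:=\sup_j X^{(j)}<\infty .$$

The portfolio set $\Lambda_\infty$ is a non-empty subset of the simplex $\{\lambda:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$. Write $[p]=\{1,\dots,p\}$, and let $\Lambda_p$ consist of the portfolios supported in $[p]$. Following AST, we suppose that $\bigcup_p\Lambda_p$ is $\ell^1$-dense in $\Lambda_\infty$. We observe the first $p$ coordinates of $X_1,\dots,X_T$.

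**Assumption 1.** The process $(X_t)$ is strictly stationary, has the law of $X$ as its marginal, and has absolute regularity coefficients $\beta_\ell\to0$. Moreover, $p=p_T\to\infty$ and $(\ln p)/T\to0$.

**Assumption 2.** The bound $\bar z\in(0,\infty]$ is such that $G:=\min(\bar z,F)$ is integrable.

We work on $\bar Z:=Z\cap[0,\bar z]$. Assumption 2 is automatic for finite $\bar z$. We can take $\bar Z=Z$ whenever $Z$ is bounded or $\mathbb EF<\infty$.

By the *AST conditions* we mean Assumption 1 together with the following:

- $\beta_\ell$ decays geometrically, and $(\ln p)/\sqrt T\to0$.
- $\sup_i\mathbb E|X^{(i)}|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.
- The first $p$ returns have a continuous joint density.
- Restricted strong convexity holds. That is, the smallest eigenvalue of the Hessian of $\lambda\mapsto\mathbb E(z-\lambda'X)_+$ on sparse portfolios, multiplied by $\ln T$, diverges locally uniformly in $z\in Z\setminus\{0\}$.

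The envelope bound in the proof of their Theorem 1 also uses $\mathbb EF^{2+\varepsilon}<\infty$, which is stronger than Assumption 2 with $\bar z=\infty$.

We replace lower partial moments by the equivalent ramp utilities of Russell and Seo (1989):
$$U(z,\lambda):=\mathbb E\min(z,\lambda'X),\qquad U_T(z,\lambda):=\frac1T\sum_{t=1}^T\min(z,\lambda'X_t).$$
For finite $z$ we have $\mathbb E(z-\lambda'X)_+=z-U(z,\lambda)$. Thus $\kappa$ dominates $\lambda$ in the SSD sense when $U(z,\kappa)\ge U(z,\lambda)$ for all $z\in Z$.

## 3 Sparse SSD Spanning and the Diversification Loss

For a set $S\subseteq\mathbb N$ of assets and a cap $c\in\mathbb N\cup\{\infty\}$, let
$$f^c(z,S):=\sup\{U(z,\lambda):\lambda\in\Lambda_\infty,\ \operatorname{supp}\lambda\subseteq S,\ |\operatorname{supp}\lambda|\le c\},$$
with $\sup\emptyset=0$. Define $f_T^c$ in the same way from $U_T$. Both are nondecreasing in $S$. The population quantities of AST are
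$$\mathcal K_q(z):=z-f^q(z,\mathbb N),\qquad \mathcal J(z):=z-f^\infty(z,\mathbb N),\qquad M_q:=\sup_{z\in\bar Z}\,[\mathcal K_q(z)-\mathcal J(z)].$$
The diversification loss $M_q$ vanishes under sparse spanning, that is, when every portfolio is dominated by one built from a fixed set of $q$ assets. We never assume that it vanishes.

**Lemma 1.** *Under Assumption 2, for every $c\in\mathbb N\cup\{\infty\}$,*
$$a_c(N):=\sup_{0\le z\le\bar z}\big[f^c(z,\mathbb N)-f^c(z,[N])\big]\to0\qquad\text{as }N\to\infty .$$

## 4 Sparse Optimization: Forward Selection and Its Guarantees

**Algorithm 1.** The inputs are a threshold $z$, a cap $c$, a number of steps $r$, a tolerance $\tau\ge0$ and an initial set $S_0\subseteq[p]$. For $k=1,\dots,r$, put $S_k=[p]$ if $S_{k-1}=[p]$, and otherwise proceed as follows.

- (a) Find $j\in[p]\setminus S_{k-1}$ maximizing the gain $f_T^c(z,S_{k-1}\cup\{j\})-f_T^c(z,S_{k-1})$. Ties are broken arbitrarily.
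- (b) If this gain is less than $\tau$, replace $j$ by the smallest index outside $S_{k-1}$.
- (c) Put $S_k=S_{k-1}\cup\{j\}$.

When $\tau=0$, step (b) never acts and we have the selection rule of AST. They write it in terms of lower partial moments, and their Section 6.1.1 makes clear that the largest decrease is intended. The set function in their algorithm carries the cap $c=q$. The algorithm of Elenberg et al. (2018), which they cite, has $c=\infty$. We treat both.

The estimators are
$$\mathcal K^{\rm FS}(z):=z-f_T^c(z,S_r),\qquad \mathcal J_T(z):=z-f_T^\infty(z,[p]),\qquad M^{\rm FS}:=\sup_{z\in\bar Z}\,[\mathcal K^{\rm FS}(z)-\mathcal J_T(z)],$$
where $S_r$ depends on $z$. The conclusion of Theorem 2 of AST, for $\bar Z=Z$ and $r=q\ln T$, is
$$\sup_{z\in\bar Z}|\mathcal K^{\rm FS}(z)-\mathcal K_q(z)|\to0\quad\text{and}\quad M^{\rm FS}\to M_q\qquad\text{in probability.}\tag{1}$$
If ties are broken non-measurably, convergence is understood in outer probability.

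The only statistical input we need is a bound on
$$\Delta_T:=\sup_{0\le z\le\bar z}\ \sup_{\lambda\in\Lambda_p}|U_T(z,\lambda)-U(z,\lambda)|.$$

**Lemma 2.** *Under Assumptions 1 and 2, for every $B>0$ and every integer $1\le\ell\le T$,*
$$\mathbb E\Delta_T\le2\,\mathbb E[G\,1\{F>B\}]+B\beta_\ell+4B\sqrt{\frac{2\ln(4p)}{\lfloor T/\ell\rfloor}}.\tag{2}$$
*In particular, $\mathbb E\Delta_T\to0$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $q\in\mathbb N$, and take $c=q$. Then (1) holds in each of the following cases:*

- *(i) $\tau=0$, and $S_0\supseteq[n_T]$ for some sequence $n_T\to\infty$;*
- *(ii) $S_0$ is arbitrary, possibly empty, $r=r_T\to\infty$, and $\tau=\tau_T$ satisfies $r_T\tau_T\to\infty$.*

Case (i) is the algorithm of AST with its initial set specified. Case (ii) allows their number of steps $r_T=\lceil q\ln T\rceil$ with the vanishing tolerance $\tau_T=r_T^{-1/2}$. In both cases consistency comes from covering an initial segment of the assets, and not from any optimality of the greedy choices. The error depends on how the assets are listed, and we claim no rate.

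Without the cap, the original rule converges to a different target.

**Theorem 2.** *Let $\Lambda_\infty$ be the whole simplex, and let Assumptions 1 and 2 hold with $\bar z=\infty$. Suppose that*
$$\sup_{z,\lambda}\mathbb P(|\lambda'X-z|\le h)\to0\qquad\text{as }h\downarrow0.\tag{3}$$
*Take $c=\infty$, $\tau=0$, $S_0=\emptyset$ and $r_T\to\infty$. Then $\sup_Z|\mathcal K^{\rm FS}-\mathcal J|\to0$ and $M^{\rm FS}\to0$ in probability.*

The one-sided guarantee $\mathcal K^{\rm FS}\le\mathcal K_q+o_p(1)$ therefore holds uniformly on $Z$ for every $q$, while (1) holds if and only if $M_q=0$. Condition (3) is not among the AST conditions. It holds if the portfolio returns have uniformly bounded densities.

## 5 Counterexamples

In this section $\Lambda_\infty$ is the whole simplex and $\bar Z=Z$.

**Proposition 1.** *There is a process satisfying the AST conditions with $p=T$, and with all moments of $F$ finite, for which the following holds when $q=2$, $\tau=0$ and $S_0=\emptyset$.*

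- *(a) There are $z_0\in Z$ and $\delta>0$ such that, for $c=2$, any $1\le r_T\le T^{1/10}$ and any way of breaking ties,*
$$\mathbb P\big(\mathcal K^{\rm FS}(z_0)\ge\mathcal K_2(z_0)+\delta\ \text{ and }\ M^{\rm FS}\ge M_2+\delta\big)\to1 .$$
- *(b) For $c=\infty$ and $r_T\to\infty$, we have $M^{\rm FS}\to0$ in probability, although $M_2>0$.*

In the example, assets 1 and 2 hedge each other better than any other pair, but neither is attractive without the other. Assets $3,4,\dots$ form a chain in which each adjacent pair is slightly better than the preceding one. The capped algorithm follows the chain and never selects asset 1 or 2.

Part (a) covers $r_T=q$, $q\ln T$ and $q(\ln T)^\epsilon$ for large $T$. Hence the $\sqrt T$ limit law in Theorem 3 of AST also fails for the empty initial set. The gap in their consistency proof lies in the use of Elenberg et al. (2018). That guarantee bounds the *uncapped* value after $r$ steps from below by a fraction of the best $q$-asset value. It gives no matching upper bound, and it does not apply to the capped value.

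The next result explains why Assumption 2 is needed.

**Proposition 2.** *There is a process satisfying the AST conditions for which $\sup_Z|\mathcal K^{\rm FS}-\mathcal K_q|\to\infty$ in probability. This holds for all $q$ and $c$ when $S_0=\emptyset$, $r\ge1$ and $\tau\le1$. It also holds under exact optimization, that is, when $S_0=[p]$.*

## 6 Concluding Remarks

The diversification loss can be estimated consistently with $q\ln T$ selection steps and without curvature assumptions. It suffices to keep the cap of $q$ assets and to ensure that each fixed asset is eventually selected. If the cap is dropped, an estimated loss near zero is not by itself evidence of $q$-sparse spanning. These results are asymptotic and do not reassess the empirical findings of AST. We leave open the limit distribution of the corrected estimator.

## Appendix: Proofs

We use three textbook facts. Below, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, independent of everything else.

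**Coupling** (Berbee (1979); iterate Lemma 5.1 of Rio (2017)). Let $\xi_1,\dots,\xi_n$ be random vectors. Suppose that, for each $j$, the absolute regularity coefficient between $(\xi_1,\dots,\xi_{j-1})$ and $\xi_j$ is at most $\beta$. On an enlarged probability space there are independent $\xi_1^*,\dots,\xi_n^*$ such that $\xi_j^*$ has the law of $\xi_j$ and $\mathbb P(\xi_j^*\ne\xi_j)\le\beta$.

**Symmetrization and contraction** (van der Vaart and Wellner (1996), Lemma 2.3.1; Ledoux and Talagrand (1991), Theorem 4.12). Let the $\xi_j^*$ be i.i.d. Let $\mathcal H$ be a uniformly bounded class of measurable functions, separable in the uniform norm. If $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, then
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_j\varphi(h(\xi_j^*))-\mathbb E\varphi(h(\xi_1^*))\Big|\le4\,\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_j\varepsilon_jh(\xi_j^*)\Big|.$$

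**Finite maxima** (Boucheron, Lugosi and Massart (2013), Section 2.5). For $w^1,\dots,w^m\in[-B,B]^n$,
$$\mathbb E\max_{k\le m}\Big|\frac1n\sum_j\varepsilon_jw_j^k\Big|\le B\sqrt{2\ln(2m)/n}.$$

The next three proofs form the complete argument for Theorem 1.

### Proof of Lemma 1

For each $z$, $f^c(z,[N])$ increases to $f^c(z,\mathbb N)$. For finite $c$, this holds because every admissible portfolio is supported in some $[N]$. For $c=\infty$, it follows from the density of $\bigcup_N\Lambda_N$, since $U(z,\cdot)$ is $\ell^1$-continuous by dominated convergence.

The function $H(z):=\mathbb E\min(z,F)$ is finite and continuous on the compact interval $[0,\bar z]\subseteq[0,\infty]$. For $z_1\le z_2$ and every $\lambda$,
$$0\le U(z_2,\lambda)-U(z_1,\lambda)\le H(z_2)-H(z_1).$$
Hence every $f^c(\cdot,S)$ is continuous on $[0,\bar z]$. Dini's theorem makes the convergence uniform. ∎

### Proof of Lemma 2

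We (i) truncate, (ii) reduce to independent data, and (iii) reduce to the vertices of the simplex.

(i) Replace $X_t$ by $(X_t^{(1)},\dots,X_t^{(p)})1\{F_t\le B\}\in[0,B]^p$. Each $\min(z,\lambda'X_t)$ changes by at most $G_t1\{F_t>B\}$, which accounts for the first term of (2). The new summands lie in $[0,B]$ and are constant in $z\ge B$. We may therefore take the supremum over $z\in[0,B]$.

(ii) Split $\{1,\dots,T\}$ into residue classes modulo $\ell$. The sample mean is a convex combination of the class means, so it suffices to treat one class $\xi_1,\dots,\xi_n$, where $n\ge\lfloor T/\ell\rfloor$. Couple it with an i.i.d. sample $\xi_1^*,\dots,\xi_n^*$. The supremum changes by at most $(B/n)\sum_j1\{\xi_j\ne\xi_j^*\}$, whose mean is at most $B\beta_\ell$.

(iii) Since $\min(z,y)=z-(z-y)_+$, symmetrization and contraction bound the expected supremum for the i.i.d. sample by
$$4\,\mathbb E\sup_{z,\lambda}\Big|\frac1n\sum_j\varepsilon_j(z-\lambda'\xi_j^*)\Big|.$$
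The sum is affine in $(z,\lambda)$. The supremum is thus at most the maximum over the $2p$ points where $z\in\{0,B\}$ and $\lambda$ is a unit vector $e_i$. The bound for finite maxima, applied conditionally on the $\xi_j^*$, gives the last term of (2).

Finally, let $T\to\infty$, then $\ell\to\infty$, then $B\to\infty$ in (2). ∎

### Proof of Theorem 1

We first find $N_T\to\infty$ such that, with probability tending to one,
$$S_r\supseteq[N_T]\qquad\text{for all }z\in\bar Z.\tag{4}$$
In case (i), take $N_T=n_T$.

In case (ii), note that $0\le f_T^q\le\bar G_T:=T^{-1}\sum_tG_t$. Gains are nonnegative, so at most $\bar G_T/\tau$ steps gain $\tau$ or more. Every other step adds the smallest missing index, unless all $p$ assets are already selected. Hence (4) holds with $N_T=\min(p,\lfloor r/2\rfloor)$ whenever $\bar G_T\le r\tau/2$. By Markov's inequality, this event has probability at least $1-2\mathbb EG/(r\tau)\to1$.

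For $S\subseteq[p]$ we have $|f_T^c(z,S)-f^c(z,S)|\le\Delta_T$. Therefore (4) gives
$$f^q(z,\mathbb N)-a_q(N_T)-\Delta_T\ \le\ f_T^q(z,[N_T])\ \le\ f_T^q(z,S_r)\ \le\ f^q(z,\mathbb N)+\Delta_T .$$
The same inequalities hold for the cap $\infty$, with $[p]$ in place of both $[N_T]$ and $S_r$. Thus
$$\sup_{\bar Z}|\mathcal K^{\rm FS}-\mathcal K_q|\le a_q(N_T)+\Delta_T,\qquad\sup_{\bar Z}|\mathcal J_T-\mathcal J|\le a_\infty(p)+\Delta_T,\tag{5}$$
where the second bound does not require (4). Both bounds tend to zero in probability by Lemmas 1 and 2, and their sum bounds $|M^{\rm FS}-M_q|$. ∎

### Proof of Theorem 2

We show that, up to a small error, each step closes a fixed fraction of the gap to the unconstrained optimum. For $s\in(0,1)$, put
$$\omega(s):=\sup_{z,\lambda}\mathbb E\big[F\,1\{|\lambda'X-z|\le sF\}\big].$$
For every $B>0$, we have $\omega(s)\le\mathbb E[F1\{F>B\}]+B\sup_{z,\lambda}\mathbb P(|\lambda'X-z|\le sB)$. So (3) gives $\omega(s)\to0$ as $s\to0$.

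Let $\lambda,\mu\in\Lambda_p$, $y=\lambda'X$ and $y_i=(1-s)y+sX^{(i)}$. The points $y$ and $y_i$ all lie in the interval $[(1-s)y,(1-s)y+sF]$. The function $\min(z,\cdot)$ varies by at most $sF$ on this interval, and is affine on it if $|y-z|>sF$. Hence
$$\sum_i\mu_i\min(z,y_i)\ge\min\Big(z,\sum_i\mu_iy_i\Big)-sF\,1\{|y-z|\le sF\}.$$
Taking expectations and using concavity,
$$\sum_i\mu_iU\big(z,(1-s)\lambda+se_i\big)\ge(1-s)U(z,\lambda)+sU(z,\mu)-s\omega(s).\tag{6}$$

For $k\ge1$, let $\lambda$ and $\mu$ attain $f_T^\infty(z,S_k)$ and $f_T^\infty(z,[p])$ respectively. The greedy rule gives $f_T^\infty(z,S_{k+1})\ge U_T(z,(1-s)\lambda+se_i)$ for every $i\in[p]$. By (6), the gap $d_k:=f_T^\infty(z,[p])-f_T^\infty(z,S_k)$ satisfies
$$d_{k+1}\le(1-s)d_k+s\omega(s)+2\Delta_T .$$
Since $d_1\le\bar G_T$, iteration yields
$$0\le M^{\rm FS}=\sup_zd_r\le(1-s)^{r-1}\bar G_T+\omega(s)+2\Delta_T/s .$$
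Letting $T\to\infty$ and then $s\to0$ shows that $M^{\rm FS}\to0$ in probability. The second bound in (5) completes the proof. ∎

### Proof of Proposition 1

We (i) define the process, (ii) check the AST conditions, (iii) compute the value of each pair, (iv) follow the algorithm, and (v) compare with the optimum.

(i) Take the following independent variables:

- a standard lognormal $W$, with density $g$;
- $V_1,V_2,\dots$, each with density $(1-|v|)_+$;
- uniform signs $\sigma_1$ and $\sigma_3$;
- signs $\zeta_i$, $i\ge3$, with mean $-\theta_i$, where $\theta_i=\frac12-\frac1i$.

Put $\sigma_2=-\sigma_1$, and $\sigma_{i+1}=\sigma_i\zeta_i$ for $i\ge3$. For a constant $\eta\in[0,1]$ chosen below, let
$$Y_i=3+\sigma_i+V_i+\eta1\{i=3\}\in[1,6],\qquad X^{(i)}=WY_i .$$
The correlations $\rho_{ij}=\mathbb E\sigma_i\sigma_j$ are
$$\rho_{12}=-1,\qquad\rho_{ij}=0\quad(i\le2<j),\qquad\rho_{ij}=\prod_{m=i}^{j-1}(-\theta_m)\quad(3\le i<j).$$
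Let $(X_t)$ be the stationary Markov chain that repeats its last value with probability $1/2$ and otherwise draws a fresh copy of $X$. Then $\beta_\ell=2^{-\ell}$.

(ii) We have $Z=[0,\infty)$ and $F\le6W$, so all moments of $F$ are finite. The vector $(Y_1,\dots,Y_p)$ has a bounded continuous density $h$. The first $p$ returns then have density $x\mapsto\mathbb E[W^{-p}h(x/W)]$, which is continuous by dominated convergence.

Put $\phi_z(y)=\mathbb E\min(z,Wy)$, so that $U(z,\lambda)=\mathbb E\phi_z(\lambda'Y)$. For $y,z>0$,
$$0<\phi_z'(y)=\int_0^{z/y}wg(w)\,dw\le\mathbb EW,\qquad\phi_z''(y)=-z^2y^{-3}g(z/y)<0 .$$
In the first $p$ coordinates, the Hessian of the lower partial moment is $\mathbb E[|\phi_z''(\lambda'Y)|\,YY']$. Since $\mathbb E(u'Y)^2\ge\operatorname{Var}(u'V)=\|u\|_2^2/6$, its eigenvalues are at least $\frac16\min_{1\le y\le6}|\phi_z''(y)|$. This bound is positive, continuous in $z>0$, and independent of $p$ and $\lambda$. Restricted strong convexity follows.

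(iii) First take $\eta=0$. The function $f^\infty(\cdot,\mathbb N)-f^2(\cdot,\mathbb N)$ is nonnegative, and it is continuous on $[0,\infty]$ by the proof of Lemma 1. It vanishes at $0$, and also at $\infty$ because all portfolios have the same mean. Fix a maximizer $z_0\in(0,\infty)$, and put
$$\psi(x)=\mathbb E\,\phi_{z_0}\big(3+x+\tfrac12(V_1+V_2)\big),\qquad b=\tfrac12\psi(0)-\tfrac14\big(\psi(1)+\psi(-1)\big).$$
The bounds on $\phi_{z_0}'$ and $\phi_{z_0}''$ give $0<b\le\mathbb EW$.

Each pair $(Y_i,Y_j)$ is exchangeable, so by concavity equal weights are optimal for it. The two signs differ with probability $(1-\rho_{ij})/2$. Hence $f^2(z_0,\{i,j\})=v(\rho_{ij})$, where
$$v(\rho):=\tfrac{1-\rho}2\psi(0)+\tfrac{1+\rho}4\big(\psi(1)+\psi(-1)\big)=\psi(0)-b(1+\rho).$$

Now keep $z_0$, $b$ and $v$ fixed, and set $\eta=b/(24\,\mathbb EW)$. This raises every $U(z,\lambda)$ by an amount in $[0,b/24]$, which is zero if $\lambda_3=0$. A pair therefore has value $v(\rho_{ij})$, plus at most $b/24$ if it contains asset 3. Also, $\mathcal K_2-\mathcal J$ changes by at most $b/24$ at each threshold, so
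$$\mathcal K_2(z_0)-\mathcal J(z_0)\ge M_2-b/12.\tag{7}$$

(iv) Run the algorithm at $z_0$ with $c=2$, at first using population values. As a single asset, asset 3 beats all others by a fixed margin $\gamma>0$.

Suppose that the current set is $\{3,\dots,k\}$. Adding $k+1$ gives a value of at least $v(-\theta_k)$. After any other addition, each available pair is of one of three kinds.

- It is not an adjacent pair of the chain. Then $|\rho_{ij}|\le\theta_k/2$, and its value falls short of $v(-\theta_k)$ by at least $b(\theta_k/2-1/24)\ge b/24$.
- It is $\{3,4\}$, and $k\ge4$. The shortfall is at least $b(\theta_4-\theta_3-1/24)=b/24$.
- It is $\{i,i+1\}$ with $4\le i<k$. The shortfall is at least $b(\theta_k-\theta_{k-1})\ge b/k^2$.

So $k+1$ wins by at least $b/(3k^2)$.

Apply (2) with $\bar z=\infty$, $p=T$, $B=T^{1/4}$ and $\ell=\lceil\log_2T\rceil$. Since $\mathbb E[F1\{F>B\}]\le\mathbb EF^2/B$, we obtain $\mathbb E\Delta_T=O(T^{-1/4}\ln T)$. As $r\le T^{1/10}$, with probability tending to one
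$$2\Delta_T<\min\Big(\gamma,\ \frac b{3(r+2)^2}\Big).$$
On this event the empirical algorithm makes the same choices, without ties, and returns $S_r=\{3,\dots,r+2\}$.

(v) Every pair other than $\{1,2\}$ has value at most $v(-1/2)$. For pairs containing asset 3, this follows from $\theta_3+1/24<1/2$. The pair $\{1,2\}$ has value $v(-1)=v(-1/2)+b/2$. On the event in (iv), therefore,
$$\mathcal K^{\rm FS}(z_0)\ge\mathcal K_2(z_0)+b/2-\Delta_T .$$
Together with (7) and the second bound in (5), this gives $M^{\rm FS}\ge M_2+5b/12-o_p(1)$. Part (a) follows with $\delta=b/3$.

For part (b), conditionally on $Y$ the return $W\lambda'Y$ has density at most $\sup g$, because $\lambda'Y\ge1$. So (3) holds, and Theorem 2 gives $M^{\rm FS}\to0$. Along the chain $|\rho_{ij}|\le2^{-|i-j|}$, so the average of $Y_4,\dots,Y_n$ tends to $3$ in $L^2$. Strict concavity then gives
$$f^\infty(z_0,\mathbb N)\ge\phi_{z_0}(3)>\psi(0)=f^2(z_0,\mathbb N),$$
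and hence $M_2>0$. ∎

### Proof of Proposition 2

We add rare large returns to the preceding process. Let $\mathbb P(R>x)=x^{-1/2}$ for $x\ge1$. Given $R$, let $I_1,I_2,\dots$ be independent Bernoulli variables with mean $R^{-3}$. Take these independent of the earlier variables, replace $Y_i$ by $Y_i+RI_i$, and let $p=\lceil\exp(T^{1/3})\rceil$.

Then $F\le W(6+R)<\infty$ and $\mathbb E(RI_i)^3=1$, so the returns have uniformly bounded third moments. The density argument in step (ii) is unchanged. For the Hessian, restrict the expectation to the event $\{R\le2\}$. This event is independent of the $V_i$, and on it $Y_i\in[1,8]$. The eigenvalues are thus at least $\frac16\mathbb P(R\le2)\min_{1\le y\le8}|\phi_z''(y)|$, and the AST conditions hold.

A fresh draw has $W\ge1$ and $T^{3/2}\le R\le T^3$ with probability asymptotic to $T^{-3/4}/2$. Given this, some $I_i$ with $i\le p$ equals one with probability at least $1-(1-T^{-9})^p\to1$. With probability tending to one, the sample contains more than $T/3$ fresh draws and at least one of them has all these properties. Some asset then has sample mean at least $\sqrt T$.

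For $z$ above all observed returns, $U_T(z,\lambda)$ is the sample mean of the portfolio return. The first greedy step, and likewise exact optimization, therefore reaches a value of at least $\sqrt T$. On the other hand, $f^q(z,\mathbb N)\le\sup_i\mathbb EX^{(i)}<\infty$ for all $z$. ∎
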